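\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\Vs}{V^{\mathrm{sw}}}
\allowdisplaybreaks

\begin{document}
\title{Sharp Bounds on the Value of Switching in Sequential Sensing Over a Finite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent senses $N$ independent resources, one per instant, and may commit to utilizing any of them for the rest of a horizon $L$. We ask how much utility is lost if each resource can be visited only $K$ times. We show that $K$ sweeps through a random list earn at least a fraction $\alpha_K$ of the optimal utility, minus the largest reward that one resource can yield over the horizon. Here $\alpha_1=\theta^{-2}\approx0.8056$, where $\theta\sin\theta=1$, and $1-\alpha_K\sim\pi^2/(48K^2)$. When the additive term is negligible, $\alpha_K$ is the exact worst-case ratio for every $K$. For random-order sweeps this holds already with i.i.d.\ measurements. For arbitrary $K$-visit policies it holds if the measurements need not be identically distributed, and with i.i.d.\ measurements the worst-case loss still has order $K^{-2}$. The additive term cannot be dropped. Over all instances with general measurements and a sensing cost, the largest factor gained by switching is $\Theta(L^{1/3})$. With i.i.d.\ measurements it is $\Omega(\sqrt{\log L})$.
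\end{abstract}

\section{Introduction}
Each of $N$ resources is either good or bad, and an agent has $L$ instants in which to test and use them. One noisy measurement can be taken per instant. A resource that the agent decides to utilize pays a reward or a penalty at every remaining instant. Ferrari, Zhao and Scaglione \cite{FZS} introduced this problem, with opportunistic spectrum access in mind, and cast it as a partially observable Markov decision process (POMDP).

The difficulty comes from switching: the agent may suspend a test and resume it later. With a fixed order and no switching, the problem reduces to a concatenation of truncated sequential probability ratio tests (SPRTs), computed by a dynamic program with a single belief. With switching, the state contains $N$ beliefs. The authors of \cite{FZS} point out that concatenation is suboptimal over a finite horizon and compare strategies by simulation, but they do not bound the loss. We determine how large the loss can be, and how it decreases when a few returns to each resource are allowed.

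\subsection{Main Results}
Let $V^*$ be the optimal utility, $V_K$ the best utility with at most $K$ visits per resource, and $\Vs_K$ the best utility of $K$ sweeps through a randomly ordered list. Let $\rmax$ be the largest reward per instant. In Section~\ref{sec:sweep} we prove that, for arbitrary independent resources, any sensing cost, and all $N$, $L$ and $K$,
\[
V_K\ \ge\ \Vs_K\ \ge\ \alpha_KV^*-\rmax L .
\]
The constant $\alpha_K$ is the principal eigenvalue of an explicit operator on $[0,K]$. We have $\alpha_1\approx0.8056$ and, numerically, $\alpha_2\approx0.948$. The term $\rmax L$ is negligible when the optimum is worth many resources. In that regime an unsorted concatenation earns about $80\%$ of the optimum at worst, and a second sweep raises this to nearly $95\%$.

Section~\ref{sec:sharp} gives converses in the same regime, for every $K$. In the i.i.d.\ model of \cite{FZS}, the constant $\alpha_K$ is best possible for $\Vs_K$, and the worst-case relative loss of $V_K$ is $\Theta(K^{-2})$. If successive measurements may have different laws, $\alpha_K$ is best possible for $V_K$ itself, even with identical resources.

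Section~\ref{sec:finite} removes the restriction to many resources. For general measurements, the supremum of $V^*/V_1$ over instances with horizon $L$ is $\Theta(L^{1/3})$. In the i.i.d.\ model, $V^*/V_K$ can be of order $\sqrt{(\log L)/K}$, so no fixed number of visits gives a purely multiplicative guarantee.

\subsection{Related Work}
Sequential testing of one process goes back to Wald \cite{Wald}. For several processes, optimal policies are known in models that forbid a return to an earlier process \cite{CZS,Lai}. When returns are allowed, policies are known that are optimal as the error probabilities vanish \cite{CZ}. These works minimize delay or an operating cost, and they do not give worst-case utility ratios over a finite horizon.

The closest results concern irrevocable policies for Bayesian bandits. Farias and Madan \cite{FM} obtain $1/8$ of the optimum without returning to an arm, and Guha and Munagala \cite{GM} obtain $1/2-\epsilon$. For a single terminal selection, Guha \cite{Guha} obtains $0.43$, and a tight $1-1/e$ against a linear relaxation in a limiting regime. These analyses use a martingale property to recover the value of an interrupted test. Gupta et al.\ \cite{GKMR} show that without this property the benefit of preemption is unbounded; see also \cite{Ma}. In our problem the reward is paid only after a commitment, depends on when the commitment is made, and is offset by a sensing cost, so these guarantees do not apply.

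We borrow three ideas. Projecting a joint policy onto independent single-resource policies is standard \cite{GM,GKMR,Ma}. Bounding a completion time by a job's own length plus the expected load of the others is familiar from randomized scheduling \cite{SS}. Uniform arrival labels with a moving threshold, and extremal instances built from the equation for that threshold, come from prophet inequalities \cite{HK,CSZ}. To our knowledge, the constants $\alpha_K$, the reflection that proves them optimal, and the rates in Section~\ref{sec:finite} are new.

\section{Problem Formulation}
\subsection{Problem Statement}
Resource $i$ has a state $s_i$, equal to $0$ (good) or $1$ (bad), and measurements $o_{i,1},o_{i,2},\dots$ Its $j$-th sample reveals $o_{i,j}$. The collections $(s_i,o_{i,1},o_{i,2},\dots)$ have known laws and are independent across $i$. We call this the \emph{general model}. The \emph{i.i.d.\ model} of \cite{FZS} is the case in which the $o_{i,j}$ are i.i.d.\ given $s_i$.

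At each instant $k=0,\dots,L-1$, a policy first utilizes or discards any subset of the pending resources. If some remain pending, it then senses one of them, $\phi_k$, at cost $c\ge0$. The decision on resource $i$ is final and is made at an instant $\tau_i\le L-1$. A utilized resource earns $r_i>0$ per remaining instant if it is good and $-\rho_i<0$ if it is bad. We write $\rmax=\max_ir_i$.

Let $\omega_i$ be the posterior probability that $s_i=0$ at time $\tau_i$. Set $G_i=(r_i+\rho_i)\omega_i-\rho_i$ if the resource is utilized and $G_i=0$ otherwise. Utilizing at a negative rate never helps, so we take $0\le G_i\le r_i$. Let $W_i(k)$ be the number of samples of $i$ taken before instant $k$, and let $T_i$ be their final number. The utility of the policy is
\begin{equation}\label{eq:U}
\E\sum_{i=1}^N\big[(L-\tau_i)G_i-cT_i\big].
\end{equation}
Policies may randomize. The maximum $V^*$ is attained, by backward induction.

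\subsection{Policies With Limited Switching}
A \emph{visit} is a maximal run of consecutive samples of one resource. We denote by $V_K$ the supremum of \eqref{eq:U} over policies that visit each resource at most $K$ times. These policies may choose the order of their visits adaptively.

A \emph{$K$-sweep policy} is given a uniformly random ordering of the resources. It passes through that list $K$ times, taking zero or more samples of each resource on each pass. Its best utility, averaged over the ordering, is $\Vs_K$. Clearly $\Vs_K\le V_K\le V^*$.

A \emph{test} of resource $i$ is a policy that uses only the samples of $i$ and private randomness. Any joint policy induces a test of $i$: run the policy on the real resource $i$ and on privately simulated copies of all the others. The induced tests are independent of each other. Each reproduces the joint law of $(W_i(\cdot),\tau_i,G_i)$, with time read on the simulated clock.

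\section{Sensing in $K$ Sweeps}\label{sec:sweep}
\subsection{The Sweep Schedule}
Let $U,U'$ be independent and uniform on $[0,1]$. For a function $h$ on $[0,K]$, set
\[
(Ph)(p)=\E\big[h\big((p+U-U')^+\big)\,\mathbf 1\{p+U\le K\}\big],
\qquad
\alpha_K=\lim_{n\to\infty}\big((P^n1)(0)\big)^{1/n}.
\]
This is Lindley's recursion \cite{Lindley} for a queue with uniform service and interarrival times, stopped when a sojourn time exceeds $K$. We write $\alpha=\alpha_K$ and $\sinc x=(\sin x)/x$.

\begin{lemma}\label{lem:schedule}
The limit exists. There are continuous functions $t$ and $y$ on $[0,K]$, extended by $t=0$ on $(-\infty,0)$ and $y=0$ on $(K,\infty)$, such that
\begin{equation}\label{eq:system}
y(p)=1-\int_{p-1}^{p}t,\qquad \int_p^{p+1}y=\alpha\,(1-t(p)),\qquad 0\le p\le K .
\end{equation}
They satisfy $t(0)=0$, $t(K)=1$, $y(0)=1$ and $y(K)>0$. The derivatives $a=t'$ and $b=-y'$ are, except at finitely many points,
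\begin{equation}\label{eq:ab}
a(p)=\frac{y(p)-y(p+1)}{\alpha},\qquad b(p)=t(p)-t(p-1).
\end{equation}
The function $a$ is bounded and bounded away from zero, and $b>0$ on $(0,K]$. Moreover,
\begin{equation}\label{eq:sinc}
\sinc^2\frac{\pi}{4K-2}\le\alpha_K\le\sinc^2\frac{\pi}{4K+8},
\end{equation}
so $1-\alpha_K\sim\pi^2/(48K^2)$. For $K=1$ we have $t(p)=\theta\sin\theta p$, $y(p)=\cos\theta p$ and $\alpha_1=\theta^{-2}$, where $\theta\in(0,\pi/2)$ solves $\theta\sin\theta=1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:schedule}.
\end{proof}

The variable $p$ will be a position along the $K$ sweeps. A test met at $p$ is advanced to level $t(p)$, and $y(p)$ is the expected fraction of the horizon that is then left. The second equation in \eqref{eq:system} says that every level collects the same fraction $\alpha$ of its ideal value.

\subsection{The Policy and Its Utility}
For a nondecreasing $F\ge0$ on an interval $[0,v]$, we write $dF$ for its Stieltjes measure, \emph{including an atom of mass $F(0)$ at zero}. We write $F(E)$ for the measure of a set $E$.

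\begin{lemma}\label{lem:tests}
There are $v\in[0,1)$, a continuous concave $F\ge0$ on $[0,v]$ with slope at least $c/(1-v)$, and independent tests, one per resource, with the following properties. Each test can be run to any level $u\in[0,v]$, paused, and resumed to a higher level. Let $T_i(u)$ count its samples up to level $u$. Let $H_i(u)=G_i$ if it has utilized its resource by then, and $H_i(u)=0$ otherwise. Then
\[
\sum_i\E T_i(u)=Lu,\qquad \sum_i\E H_i(u)=F(u),\qquad
V^*\le L\Big(\int_{[0,v]}(1-u)\,dF(u)-cv\Big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tests}. The tests are those induced by an optimal policy, indexed by their total expected sensing time.
\end{proof}

\noindent\textbf{Algorithm 1.} Let $t_v=\min\{t,v\}$.
\begin{enumerate}
\item Draw independent labels $q_i$, uniform on $[0,1)$. Give resource $i$ the positions $q_i,q_i+1,\dots,q_i+K-1$.
\item Go through all positions in increasing order. At a position $p$ of resource $i$, run its test to level $t_v(p)$.
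\item After the last position, or at instant $L-1$, discard the resources that are still pending.
\end{enumerate}
\medskip

The labels can be drawn conditionally on a given random ordering, so this is a $K$-sweep policy.

\begin{theorem}\label{th:main}
For every instance of the general model and every $K\ge1$, Algorithm 1 has utility at least $\alpha_KV^*-\rmax L$.
\end{theorem}
\begin{proof}
We evaluate \eqref{eq:U} as if the algorithm ran past the deadline. This adds only nonpositive terms. Put
\[
y_v(p)=1-\int_{p-1}^pt_v\ \ge\ y(p),\qquad S=1-y_v(K)\le v .
\]
The last position of a resource before $p$ is uniform on $[p-1,p)$, where a negative value means that the resource has not been met. By Lemma~\ref{lem:tests}, the expected number of samples taken before $p$ is $L(1-y_v(p))$. The expected total is $LS$.

Suppose resource $i$ is utilized at position $p$. Then $\tau_i$ equals $T_i$ plus the number of samples of the other resources before $p$. For fixed $p$, this number is independent of $q_i$ and of test $i$, and its mean is at most $L(1-y_v(p))$. Also $\E\sum_iG_iT_i\le\rmax L$. The levels executed at $p$ form the set
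\begin{equation}\label{eq:J}
J_p=[0,t_v(p)]\quad(p<1),\qquad J_p=(t_v(p-1),t_v(p)]\quad(p\ge1).
\end{equation}
Hence the utility is at least $LM-\rmax L$, where $M=\int_0^Ky_v(p)F(J_p)\,dp-cS$.

A level $u\le v$ belongs to $J_p$ exactly when $t^{-1}(u)\le p<t^{-1}(u)+1$. Fubini's theorem and \eqref{eq:system} give
\begin{equation}\label{eq:w}
\int_0^Ky_v(p)F(J_p)\,dp=\int_{[0,v]}w\,dF,\qquad
w(u)=\int_{t^{-1}(u)}^{\min\{t^{-1}(u)+1,K\}}y_v\ \ge\ \alpha(1-u).
\end{equation}
Replacing $dF$ by Lebesgue measure, and using $|J_p|=-y_v'(p)$, we get
\[
\int_0^vw(u)\,du=-\int_0^Ky_vy_v'=S-S^2/2 .
\]
The same formulas hold with $v$ replaced by $1$, and then $w(u)=\alpha(1-u)$. Thus $S_1=\int_{K-1}^Kt$ satisfies $S_1-S_1^2/2=\alpha/2$. Since $t_v\ge vt$, we have $vS_1\le S\le v$, and so $vS-S^2/2\ge\alpha v^2/2$.

Finally let $\lambda=c/(1-v)$. The measure $d\tilde F=dF-\lambda\,du$ is nonnegative on $[0,v]$. Therefore
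\[
M=\int w\,d\tilde F+\lambda\Big(vS-\frac{S^2}2\Big)
\ge\alpha\Big(\int(1-u)\,d\tilde F+\frac{\lambda v^2}2\Big)
=\alpha\Big(\int(1-u)\,dF-cv\Big)\ge\frac{\alpha V^*}{L}.
\]
\end{proof}

\begin{remark}
The POMDP need not be solved to run Algorithm 1. The proof of Lemma~\ref{lem:tests} uses only a family of single-resource policies, allowed to idle, that satisfy $\sum_i\E W_i(k)\le k$ for all $k$ and have total utility at least $V^*$. In the i.i.d.\ model with finitely many reachable beliefs, the best such family solves a time-indexed linear program of the kind used in \cite{GKMR,Ma}. Its size is polynomial in $N$, $L$ and the number of single-resource beliefs.
\end{remark}

\section{Optimality of the Constant}\label{sec:sharp}
Call a sequence of instances \emph{large} if $V^*/(\rmax L)\to\infty$. An example is given by $N$ copies of a fixed resource for which some test has $\E G_i>0$, with $c$ fixed and $N,L\to\infty$. By Theorem~\ref{th:main}, every large sequence has $\liminf\Vs_K/V^*\ge\alpha_K$.

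For the converse we price three things: time by a function $\Lambda$, levels by a measure $B$, and visits by a constant $C$. No visit can earn more than it is charged.

\begin{lemma}\label{lem:dual}
For every $K$ there are a continuous increasing $F$ on $[0,1]$ with $F(0)>0$ and $F(1)=1$, a continuous $\Lambda\ge0$ on $[0,1]$, a nonnegative measure $B$ on $[0,1]$, and a constant $C\ge0$, such that
\begin{gather}
xF(E)\le\Lambda(x)|E|+B(E)+C\quad\text{for all $x\in[0,1]$ and Borel $E\subseteq[0,1]$},\label{eq:feas}\\
\int_0^1\Lambda+B([0,1])+KC=\alpha_K\Theta,\qquad\text{where }\Theta=\int_{[0,1]}(1-u)\,dF(u).\label{eq:obj}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dual}. The functions $F$ and $\Lambda$ are obtained by reflecting the solution of \eqref{eq:system} about $K/2$.
\end{proof}

\begin{theorem}\label{th:sharp}
For every $K\ge1$ there are large sequences of instances, with $c=0$, of each of the following kinds.
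\begin{enumerate}
\item[(a)] The resources are identical, the measurements are binary and independent given the state (but not identically distributed), and $V_K/V^*\to\alpha_K$.
\item[(b)] The model is i.i.d., and $\Vs_K/V^*\to\alpha_K$.
\item[(c)] The model is i.i.d., the resources are identical, and $\limsup V_K/V^*\le1-\frac1{6(2K+1)^2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{th:main}, only upper bounds on the ratios are needed. Fix $n$. Let $I_1=[0,1/n]$ and $I_j=((j-1)/n,j/n]$ for $j\ge2$, and put $m_j=F(I_j)$. In parts (a) and (b), $F$ is given by Lemma~\ref{lem:dual}, and $m_j=0$ for $j>n$.

\emph{(a)} Take $N$ resources, $L=Nn$, $r_i=\rho_i=1$, and prior probability $\eta\le1/2$ of being good. A bad resource outputs only zeros. A good one outputs independent bits, whose first $1$ is at sample $j$ with probability $m_j$. Until a $1$ appears the belief is at most $1/2$, so utilization has no value. Round-robin sensing takes every $j$-th sample by time $jN$, which gives
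\begin{equation}\label{eq:rr}
V^*\ge\eta NL\sum_{j\le n}m_j(1-j/n)\ge\eta NL\,(\Theta-1/n).
\end{equation}
Given $j-1$ zeros, sample $j$ is a $1$ with probability at most $\eta m_j/(1-\eta)$. Any policy therefore has utility at most
\begin{equation}\label{eq:Z}
\frac{\eta L}{1-\eta}\,\E Z,\qquad Z=\sum_k(1-k/L)\,m_{j(k)},
\end{equation}
where the sample at instant $k$ is the $j(k)$-th of its resource.

We bound $Z$ on every path of a $K$-visit policy, as $N\to\infty$ with $n$ fixed. Charge $\Lambda(1-k/L)/n$ for instant $k$. These charges total at most $N(\int\Lambda+o(1))$. Consider a visit that starts at $k_0$, and put $x=1-k_0/L$. Its samples with $j\le n$ occur within $n$ instants of $k_0$, so they have $|1-k/L-x|\le1/N$. Let $E$ be the union of their intervals $I_j$. By \eqref{eq:feas} and the uniform continuity of $\Lambda$, the visit contributes at most $B(E)+C+o(1)$ net of its charges. A resource has at most $K$ visits, and their sets $E$ are disjoint. By \eqref{eq:obj}, $Z\le N(\alpha\Theta+o(1))$. Thus
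\[
\limsup_{N\to\infty}\frac{V_K}{V^*}\le\frac{\alpha\Theta}{(1-\eta)(\Theta-1/n)} .
\]
Let $n\to\infty$ and $\eta\to0$ slowly enough that $\eta N\to\infty$. By \eqref{eq:rr} the sequence is large.

\emph{(b)} Take $M$ resources of each type $j=1,\dots,n$, and let $L=nM$. Each is good with probability $1/2$, and one sample reveals its state. Type $j$ has reward $m_j\le1$ and penalty $1$, so an unsensed resource has no value. Sensing the types in order gives $V^*\ge\frac12ML(\Theta-1/n)$.

We may assume that a sweep policy never samples a resource twice. Its utility is at most $\frac L2\E Z$, with $Z$ as in \eqref{eq:Z} and $j(k)$ now the type sensed at $k$. Fix $h$, let $M\to\infty$ through multiples of $h$, and cut the list into $M/h$ blocks of length $nh$. Charge $\Lambda(1-k/L)/n+B(I_j)$ for sensing type $j$ at instant $k$. The charges total at most $M(\int\Lambda+B([0,1])+o(1))$.

One pass through one block lasts at most $nh$ instants, during which $1-k/L$ stays within $h/M$ of its initial value $x$. Put $e_j=xm_j-\Lambda(x)/n-B(I_j)$. Applying \eqref{eq:feas} to the union of the $I_j$ with $e_j>0$ gives $\sum_je_j^+\le C$. If the block has $n_j$ resources of type $j$, the pass therefore nets at most $C\max_jn_j+o(1)$. Each $n_j$ is hypergeometric with mean $h$ and variance at most $h$, so $\E\max_jn_j\le h+n\sqrt h$. There are $KM/h$ passes, and hence
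\[
\E Z\le M\big(\alpha\Theta+KCn/\sqrt h+o(1)\big).
\]
Take $h=n^4$ and let $n\to\infty$ slowly.

\emph{(c)} Use the instance of part (a) with $F(u)=1-e^{-u}$ on $[0,\infty)$. A good resource now outputs i.i.d.\ bits of mean $1-e^{-1/n}$. The bounds \eqref{eq:rr} and \eqref{eq:Z} hold with $\Theta=\int_0^1(1-u)e^{-u}du=1/e$. Charge $(e^{-\xi}-e^{-1})/n$ for the instant $k=\xi L$. The net value per unit level of executing level $u$ at time $\xi\in[0,1]$ is
\[
g(\xi,u)=(1-\xi)e^{-u}-e^{-\xi}+e^{-1}.
\]
We have $g(1,u)=0$ and $\partial_\xi g=e^{-\xi}-e^{-u}$. Hence $g\le0$ for $u\ge1$, and $g(\xi,u)\le g(u,u)-(u-\xi)^2/(2e)$ for $u\le1$.

Let $X$ consist of the point $1$ and the scaled starting times of the visits to one resource. Each level $u\le1$ is either executed within $1/N$ of a point of $X$, or not executed, in which case it nets $g(1,u)$. The points of $[0,1]$ within distance $d$ of $X$ have measure at most $(2K+1)d$. Therefore $\int_0^1\operatorname{dist}(u,X)^2du\ge\frac1{3(2K+1)^2}$. Since $\int_0^1g(u,u)\,du+\int_0^1(e^{-\xi}-e^{-1})\,d\xi=\Theta$, we obtain
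\[
Z\le N\Big(\Theta-\frac{1}{6e(2K+1)^2}+o(1)\Big).
\]
We conclude as in part (a).
\end{proof}

\section{The Value of Switching Over All Instances}\label{sec:finite}
We now allow $V^*$ to be small compared with $\rmax L$. The utility can then come from rare events and from tests that occupy most of the horizon. The first lemma says what a concatenation can always earn.

\begin{lemma}\label{lem:thin}
For any $d>0$ and any tests with outcomes $(T_i,G_i)$,
\[
\sum_i\E\big[G_i(L-T_i-d)^+-cT_i\big]\le4V_1\Big(1+\sum_i\E\min\{T_i/d,1\}\Big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:thin}.
\end{proof}

The second says that costly sensing is concentrated on one resource.

\begin{lemma}\label{lem:spread}
Under an optimal policy, $D=\sum_iT_i-\max_iT_i$ satisfies $c\,\E D^2\le2LV^*$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:spread}.
\end{proof}

\begin{theorem}\label{th:cube}
Every instance of the general model satisfies $V^*\le110L^{1/3}V_1$. Conversely, whenever $L\ge648n^3$, there is an instance of the general model with $n$ identical resources and $c=1$ for which $V^*>0$ and $V^*\ge\frac n3V_1$.
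\end{theorem}
\begin{proof}
\emph{Upper bound.} Fix an optimal policy and put $h=L^{1/3}$. The resources that it never senses contribute at most $V_1$ in total. Each of the first $\lceil h\rceil$ distinct resources that it senses contributes at most $V_1$, conditionally on the history before its first sample, because its subsequent treatment is a test. Call the other sensed resources \emph{ordinary}. They satisfy $\tau_i\ge T_i+h$.

An induced test knows before its first sample whether its resource is ordinary. We let it discard the resource otherwise. Since $\sum_i\min\{T_i/d,1\}\le1+D/d$, Lemma~\ref{lem:thin} with $d=h$ gives
\begin{equation}\label{eq:one}
V^*\le V_1\,(h+10+4\E D/h).
\end{equation}

For a second bound, fix an integer $k_1\ge1$. Call an ordinary resource \emph{early} if $\tau_i\le k_1$ or $W_i(k_1)>k_1/2$, and \emph{late} otherwise. A late resource has $\tau_i\ge T_i+k_1/2$. We modify the induced tests in two ways.
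\begin{itemize}
\item In the first family, a late resource is discarded at simulated time $k_1$. At most one resource has $W_i(k_1)>k_1/2$, so this family has $\sum_i\E\min\{T_i/h,1\}\le1+k_1/h$. We apply Lemma~\ref{lem:thin} with $d=h$.
\item In the second family, an early resource is discarded, never utilized, as soon as it is known to be early. We apply Lemma~\ref{lem:thin} with $d=k_1/2$.
\end{itemize}
Together the two families collect every reward of an ordinary resource. Only samples taken before $k_1$ are paid for twice. Therefore
\begin{equation}\label{eq:two}
V^*-ck_1\le V_1\,(h+18+4k_1/h+8\E D/k_1).
\end{equation}
Let $\Delta=V^*/(2c)$, with $\Delta=\infty$ if $c=0$. Lemma~\ref{lem:spread} gives $\E D\le\min\{L,2\sqrt{L\Delta}\}$. If $\Delta\le h$, then $\E D\le2h^2$, and \eqref{eq:one} gives $V^*\le19hV_1$. Otherwise take $k_1=\lfloor\min\{\Delta,h^2\}\rfloor\ge\frac12\min\{\Delta,h^2\}$. Then $ck_1\le V^*/2$ and $\E D/k_1\le4h$. Now \eqref{eq:two} gives $V^*\le2(37h+18)V_1\le110hV_1$.

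\emph{Lower bound.} Let $m=8n$ and $r_i=\rho_i=1/\epsilon$. Each resource falls into one of three cases, and all measurements not mentioned are zero.
\begin{itemize}
\item With probability $2\epsilon/m$, its first sample is a flag. It is then good with probability $1/2$, and sample $L-m$ reveals its state.
\item With probability $\epsilon(m+\frac12)/L$, it is good and sample $m+1$ reveals this.
\item Otherwise it is bad.
\end{itemize}
Utilization has positive value only after a resource is revealed to be good. Let $\epsilon\to0$. A nonzero measurement has probability $O(\epsilon)$, and after it the other resources and the sensing costs contribute $O(1)$ in conditional expectation. So, up to $o(1)$, a policy is evaluated along its all-zero path. There, a first sample at instant $k$ is worth at most $(1-k/m)^+$, with equality if a flag is pursued without interruption. A sample number $m+1$ at instant $k$ is worth at most $(m+\frac12)(L-k-1)/L$, with equality if a good resource is utilized at once. Each sample costs $1$.

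Suppose each resource is visited once. A visit with at most $m$ samples nets at most zero. A longer visit starting at $k$ nets at most $(1-k/m)^+-\frac12$, and only one such visit can start before instant $m$. Thus $V_1\le\frac12+o(1)$. On the other hand, sample each resource once and then give each $m$ more samples. Every resource nets at least $\frac12-n/m-n(m+1)^2/L\ge\frac14$. Thus $V^*\ge n/4-o(1)$.
\end{proof}

This example has measurements that are not i.i.d. The ratio is unbounded in the model of \cite{FZS} as well.

\begin{theorem}\label{th:iid}
For all $K,n\ge1$ and $L\ge16^{Kn^2+2}$, there is an instance of the i.i.d.\ model with $n$ resources and $c=0$ for which $V^*>0$ and $V_K\le13V^*/n$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:iid}. Each resource is the most valuable one to sense on many separate time scales.
\end{proof}

\section{Conclusions}
When the optimum is worth many resources, the worst-case price of $K$ visits in the general model is exactly $1-\alpha_K$, and sweeps through an unsorted list attain it. Outside that regime switching can be worth an unbounded factor, although our examples rely on very rare events. Two questions remain open in the i.i.d.\ model. If the order of the visits is free, we have found the order $K^{-2}$ of the loss on large instances but not its constant. Over all instances, we have only placed the largest value of $V^*/V_1$ between the orders $\sqrt{\log L}$ and $L^{1/3}$.

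\appendices
\section{Proof of Lemma \ref{lem:schedule}}\label{app:schedule}
\emph{Existence.} Let $\mathcal Z$ be the set of nonnegative, nonincreasing, $2$-Lipschitz functions $z$ on $[0,K]$ with $z(0)=1$. It is convex and compact in the uniform norm. Extend $z$ by $1$ on $(-\infty,0)$. Let $y(\sigma)=\int_{\sigma-1}^\sigma z$ on $[0,K]$ and $y=0$ beyond $K$. Then $y$ is nonincreasing with values in $[0,1]$, and $(Pz)(p)=\int_p^{p+1}y$. So $Pz$ is nonincreasing and $1$-Lipschitz. Since $y(\sigma)\ge1-\sigma$, we have $\frac12\le(Pz)(0)\le1$. Thus $z\mapsto Pz/(Pz)(0)$ maps $\mathcal Z$ continuously into itself. By Schauder's fixed point theorem, $Pz=\alpha z$ for some $z\in\mathcal Z$ and $\alpha\in[\frac12,1]$. With $t=1-z$ this is \eqref{eq:system}. It gives $t(K)=1$, and differentiation gives \eqref{eq:ab}.

\emph{Positivity.} If the first zero $p$ of $z$ were below $K$, then $y$ would be positive near $p$, and so $(Pz)(p)>0$, a contradiction. Hence $z>0$ on $[0,K)$ and $y(K)>0$. It follows that $a\ge y(K)$ on $(K-1,K]$. We also have $b(\sigma)=\int_{(\sigma-1)^+}^\sigma a$, and $\alpha a(p)=\int_p^{p+1}b$ for $p\le K-1$. These identities carry positivity to the left, one unit at a time. Since $a$ is continuous on $[0,K-1]$, it is bounded away from zero.

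\emph{The limit.} We have $z\le1$ and $(P1)(p)=\min\{1,K-p\}\le z(p)/y(K)$. Therefore $\alpha^n\le(P^n1)(0)\le\alpha^{n-1}/y(K)$, and $\alpha=\alpha_K$.

\emph{The case $K=1$.} Here \eqref{eq:ab} reads $\alpha t'=y$ and $y'=-t$ on $(0,1)$. With $\theta=\alpha^{-1/2}$, the solution is $t=\theta\sin\theta p$ and $y=\cos\theta p$. The conditions $y>0$ and $t(1)=1$ determine $\theta$.

\emph{The bounds.} A sinusoid $h$ of angular frequency $\nu$ satisfies $\E h(p+U-U')=\sinc^2(\nu/2)\,h(p)$.

First take $h(p)=\cos\nu(p+1)$ with $\nu=\pi/(2K+4)$. It is nonnegative and decreasing on $[-1,K+1]$. Both the positive part and the indicator in $P$ therefore lower the expectation, and $Ph\le\sinc^2(\nu/2)h$. On $[0,K]$, $z$ is at most a multiple of $h$. Iterating $P$ gives the upper bound in \eqref{eq:sinc}.

Next take $h(p)=\cos\nu p$ with $\nu=\pi/(2K-1)$. The positive part raises the expectation, because $h\le h(0)$. The indicator then raises it further, because $\E h(\sigma-U')=\sinc(\nu/2)\cos\nu(\sigma-\frac12)\le0$ for $\sigma\in[K,K+1]$. So $Ph\ge\sinc^2(\nu/2)h$. Since $h\le0$ on $[K-\frac12,K]$, $h$ is at most a positive multiple of $z$. Iterating $P$ and evaluating at zero gives the lower bound. \hfill$\blacksquare$

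\section{Proof of Lemma \ref{lem:tests}}\label{app:tests}
Take the tests induced by an optimal policy. \emph{Stage} $k$ of a test ends just after the decisions of simulated instant $k$. Put
\[
u_k=\frac1L\sum_i\E W_i(k)\le\frac kL,\qquad R_k=\sum_i\E\big[G_i\mathbf 1\{\tau_i\le k\}\big],\qquad\bar u=u_{L-1}<1 .
\]
Both sequences are nondecreasing, and $u_0=0$. Let $F$ be the least concave majorant of the points $(u_k,R_k)$ on $[0,\bar u]$. It is piecewise linear and nondecreasing, and $F(\bar u)=R_{L-1}$. Associate with each vertex of $F$ a stage that realizes it.

Give each test a private uniform variable $\xi_i$. Suppose $u$ lies between consecutive vertices, with stages $k<k'$. Running test $i$ to level $u$ means running it to stage $k'$ if $\xi_i\le(u-u_k)/(u_{k'}-u_k)$, and to stage $k$ otherwise. This stage is nondecreasing in $u$, and both expectation identities follow by linear interpolation. If $\bar u=0$, there is only one vertex and one level.

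With $R_{-1}=0$, summation by parts gives
\begin{align*}
\frac{V^*}L+c\bar u&=\sum_k\Big(1-\frac kL\Big)(R_k-R_{k-1})\le\sum_k(1-u_k)(R_k-R_{k-1})\\
&=(1-\bar u)R_{L-1}+\sum_{k<L-1}(u_{k+1}-u_k)R_k\le(1-\bar u)F(\bar u)+\int_0^{\bar u}F=\int_{[0,\bar u]}(1-u)\,dF .
\end{align*}
Choose $v\in[0,\bar u]$ to maximize $\int_{[0,v]}(1-u)\,dF-cv$. If $v>0$, the left derivative at $v$ is nonnegative, so $(1-v)F'(v-)\ge c$. By concavity, the slope of $F$ is at least $c/(1-v)$ throughout $[0,v]$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:dual}}\label{app:dual}
\emph{Reflection.} Let $f(p)=y(K-p)$ for $p\le K$ and $\ell(\sigma)=\alpha\,t(K-\sigma)$ for $\sigma\ge0$. Thus $f=0$ on $(-\infty,0)$, $f(0)=y(K)>0$, $f(K)=1$, and $\ell=0$ on $[K,\infty)$. By \eqref{eq:ab}, on $(0,K)$ except at finitely many points,
\begin{equation}\label{eq:refl}
\alpha f'(p)=\ell(p)-\ell(p+1),\qquad-\ell'(\sigma)=f(\sigma)-f(\sigma-1).
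\end{equation}
Define $F$ and $\Lambda$ by
\[
F(t(p))=f(p),\qquad\Lambda(y(p))=\ell(p)\quad(0\le p\le K),\qquad\Lambda=0\ \text{on }[0,y(K)].
\]
The slope of $F$ at $t(p)$ and the slope of $\Lambda$ at $y(\sigma)$ are then
\begin{equation}\label{eq:slopes}
\gamma(p)=\frac{\ell(p)-\ell(p+1)}{y(p)-y(p+1)},\qquad
\beta(\sigma)=\frac{f(\sigma)-f(\sigma-1)}{t(\sigma)-t(\sigma-1)} .
\end{equation}
So each tangent of one function is parallel to a chord of the other.

\emph{$\Lambda$ is convex.} Define
\[
(A_1\psi)(\sigma)=\frac1{b(\sigma)}\int_{(\sigma-1)^+}^\sigma\psi a,\qquad
(A_2\psi)(p)=\frac1{y(p)-y(p+1)}\int_p^{\min\{p+1,K\}}\psi b .
\]
Then \eqref{eq:slopes} reads $\gamma=A_2\beta$ and $\beta=A_1\gamma+\beta_0$, where $\beta_0(\sigma)=f(0)\mathbf 1\{\sigma<1\}/t(\sigma)$ is nonincreasing. Each operator averages $\psi$ against a fixed measure, over a window whose endpoints move to the right. For $A_2$ this measure includes an atom of mass $y(K)$ at $K$, where $\psi$ is read as zero. Both operators therefore preserve the class of nonnegative nonincreasing functions.

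With $Q=A_2A_1$ we have $\gamma=\sum_{j<n}Q^jA_2\beta_0+Q^n\gamma$. The kernel $Q$ describes a killed Markov chain on $[0,K]$. From $p>K-1$ the chain is killed with probability at least $y(K)$. From $p\le K-1$ it moves right by at least $1/2$ with probability bounded below. Indeed, it can draw $\sigma\ge p+\frac34$ and then a point above $\sigma-\frac14$, and both $a$ and the restriction of $b$ to $[\frac34,K]$ are bounded away from zero. So the chain is killed within $2K$ steps with probability bounded below. Since $\gamma$ is bounded, $Q^n\gamma\to0$. Hence $\gamma$ and $\beta$ are nonnegative and nonincreasing. As $y$ is decreasing, $\Lambda$ is convex.

\emph{The prices.} Let $d(p)=\gamma(p)y(p)-\ell(p)$. By \eqref{eq:slopes}, the line $x\mapsto\gamma(p)x-d(p)$ meets $\Lambda$ at $y(p+1)$ and at $y(p)$. By convexity,
\[
e(x,p)=\gamma(p)x-d(p)-\Lambda(x)
\]
is nonnegative for $x\in[y(p+1),y(p)]$, zero at the endpoints, and nonpositive elsewhere. Taking $x=0$ shows that $d\ge0$, and that $d(p)=0$ for $p>K-1$. Let $B$ have density $d(p)$ at $u=t(p)$ and an atom of mass $y(1)f(0)$ at zero. For every $x$ and $E$,
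\[
xF(E)-\Lambda(x)|E|-B(E)\le C(x):=f(0)\,(x-y(1))^++\int_0^Ke(x,p)^+a(p)\,dp .
\]

Let $J_\sigma$ be as in \eqref{eq:J} with $v=1$. For $\sigma\in[0,K]$, the sign pattern of $e$ gives
\begin{align}
C(y(\sigma))&=f(0)\,(y(\sigma)-y(1))^++\int_{(\sigma-1)^+}^{\sigma}e(y(\sigma),p)\,a(p)\,dp\label{eq:C1}\\
&=y(\sigma)F(J_\sigma)-\ell(\sigma)b(\sigma)-B(J_\sigma).\label{eq:C2}
\end{align}
The expression \eqref{eq:C1} is continuous and piecewise continuously differentiable in $\sigma$. Its integrand vanishes at the moving endpoints. Its derivative is therefore
\[
y'(\sigma)\big(f(\sigma)-f(\sigma-1)\big)-\ell'(\sigma)\,b(\sigma),
\]
which is zero by \eqref{eq:refl} and $y'=-b$. So $C(x)$ equals a constant $C\ge0$ on $[y(K),1]$. For $x<y(K)$, only $p>K-1$ contributes to $C(x)$, and there $e(x,p)=\gamma(p)x\le e(y(K),p)$. Thus $C(x)\le C$ on $[0,1]$, which proves \eqref{eq:feas}.

Finally, integrate \eqref{eq:C2} over $\sigma\in[0,K]$. The left side gives $KC$. The first term gives $\alpha\Theta$, by \eqref{eq:w} with $v=1$. The second gives $\int_0^1\Lambda$. The third gives $B([0,1])$, because $B$ is carried by the levels $t(p)$ with $p\le K-1$, and each of these lies in $J_\sigma$ for a set of $\sigma$ of measure one. This proves \eqref{eq:obj}. \hfill$\blacksquare$

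\section{Proof of Lemma \ref{lem:thin}}\label{app:thin}
Let $X=\sum_i\E\min\{T_i/d,1\}$. Drop the tests whose term on the left side is negative. Select each remaining test independently with probability $q=1/(2+2X)$. Run the selected tests in a fixed order, starting a test only if at most $d$ instants have elapsed.

If more than $d$ instants have elapsed, the earlier selected tests have $\sum_j\min\{T_j/d,1\}\ge1$. By Markov's inequality this has probability at most $qX\le1/2$. So each remaining test is started with probability at least $q/2$, independently of its own outcome. Once started, it earns at least $G_i(L-T_i-d)^+-cT_i$, even if the deadline interrupts it. Hence $V_1$ is at least $q/2$ times the left side. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:spread}}\label{app:spread}
Let $\mathcal F_k$ be the history up to the choice of $\phi_k$. Consider the following deviation at instant $k$. Discard a pending resource $i$, simulate its later samples from their conditional law, and skip the instants that they would have used. The other resources keep the same law of outcomes and are decided no later than before. Optimality therefore gives, on $\{\tau_i>k\}$,
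\begin{equation}\label{eq:cont}
L\,\E[G_i\mid\mathcal F_k]\ge\E[(L-\tau_i)G_i\mid\mathcal F_k]\ge c\,\E[T_i-W_i(k)\mid\mathcal F_k].
\end{equation}
If the deviation is made at the start, it advances the decision on $j\ne i$ by $W_i(\tau_j)$ instants. So $\E[(L-\tau_i)G_i-cT_i]\ge\E\sum_{j\ne i}G_jW_i(\tau_j)$. Summing over $i$ and using \eqref{eq:cont},
\[
V^*\ge\E\sum_k\sum_{j\ne\phi_k}G_j\mathbf 1\{\tau_j>k\}
\ge\frac cL\,\E\sum_k\sum_{j\ne\phi_k}\big(T_j-W_j(k)\big)=\frac cL\,\E\sum_{i<j}T_iT_j ,
\]
where $k$ runs over the sensing instants. The last equality counts the pairs of samples taken from different resources. With $T=\sum_iT_i$, we have $2\sum_{i<j}T_iT_j=\sum_iT_i(T-T_i)\ge TD\ge D^2$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:iid}}\label{app:iid}
\emph{The instance.} Let $J=Kn^2$. By Bertrand's postulate, choose primes $\mu_j\in(16^j,2\cdot16^j)$ for $j=1,\dots,J$. Resource $i$ \emph{owns} the indices $j\equiv i\pmod n$. It has prior $1/2$, and its alphabet consists of $0$, a symbol $\perp$, and the indices that it owns. If it is good, it emits $j$ with probability
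\[
\pi_j=\Big(\epsilon\Big/\binom L{\mu_j+1}\Big)^{1/\mu_j},
\]
and emits $0$ otherwise. If it is bad, it emits $j$ with probability $2^{-1/\mu_j}\pi_j$, emits $0$ with the same probability as when good, and emits $\perp$ otherwise. Let $\delta=1/\prod_j\mu_j$, $r_i=1$ and $\rho_i=2^{1-\delta}$. We let $\epsilon\to0$ with everything else fixed.

The \emph{score} of a string with $n_j$ occurrences of $j$ is $\sum_jn_j/\mu_j$, a multiple of $\delta$. In the absence of $\perp$, the odds that the resource is good are $2^{\text{score}}$. Utilization thus has positive value exactly when there is no $\perp$ and the score is at least $1$. Since the $\mu_j$ are distinct primes, a score of exactly $1$ means $\mu_j$ occurrences of a single index $j$. The rate $G_i$ is then a constant $g_0>0$ that does not depend on $\epsilon$ or $j$. Each such string has probability $(\frac34+o(1))\,\epsilon/\binom L{\mu_j+1}$. The probability that the scores of the first $L$ measurements of all resources add up to more than $1$ is $O(\epsilon^{1+\delta})$.

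\emph{Reduction to a schedule.} Fix a deterministic policy, which is enough for an upper bound, and let $\phi_k$ be the resource that it senses at $k$ along the all-zero path. Up to $o(\epsilon)$, utility arises only when the first nonzero symbol is an index $j$, seen at some instant $k$, and the same resource then produces $\mu_j-1$ more copies of $j$. It is best to sense that resource without interruption. Summing the time left for utilization over the placements of these copies gives $\binom{L-k-1}{\mu_j}$. In units of $\frac34g_0\epsilon$, the utility is therefore at most
\[
\sum_k\ \sum_{j\text{ owned by }\phi_k}\Pr(X_j=k)+o(1),\qquad\Pr(X_j=k)=\binom{L-k-1}{\mu_j}\Big/\binom L{\mu_j+1},
\]
and this value is attainable for any sequence $(\phi_k)$. Here $X_j$ is the minimum of a uniformly random $(\mu_j+1)$-subset of $\{0,\dots,L-1\}$. With $L_j=L/16^j\ge256$, for all $x>0$,
\begin{equation}\label{eq:tails}
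\Pr(X_j<x)\le2\lceil x\rceil/L_j,\qquad\Pr(X_j\ge x)\le e^{-x/L_j}\le L_j/x .
\end{equation}

\emph{Comparison.} The windows $[L_j/8,2L_j)$ are disjoint. By \eqref{eq:tails}, $X_j$ lies in its window with probability at least $1/2$. Sensing the owner of $j$ during that window gives $V^*\ge J/2-o(1)$ in our units.

Now consider a visit that occupies the instants $[k_1,k_2)$ of the all-zero path. By \eqref{eq:tails}, the indices with $L_j\ge k_2$ or $L_j<k_1$ contribute two geometric series with sum less than $4$. The indices with $L_j\in[k_1,k_2)$ are consecutive. If there are $q$ of them, the visited resource owns at most $1+q/n$. A $K$-visit policy makes at most $Kn$ visits, and their values of $q$ add up to at most $J$. Hence $V_K\le5Kn+J/n+o(1)=6Kn+o(1)$ in the same units. The ratio $V_K/V^*$ is at most $12/n+o(1)$, which is below $13/n$ for small $\epsilon$. \hfill$\blacksquare$

\end{document}
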